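# How Many Suboptimal Models Does a Validation Bound Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The validation error of an $L_2$ regularized classifier can be bounded before the classifier is trained, because the gradient at any suboptimal model confines the optimal model to a ball (Suzuki et al., 2014). In this paper we determine how much these bounds can gain from $N$ suboptimal models. For the SVM, the worst-case width under the best placement of the models is of order $2^{-N}$, with no dependence on the dimension. Consequently, $\log_2(nC/\gamma)+O(1)$ models are necessary and sufficient to certify the exact error on validation sets with margin $\gamma$, where $n$ is the sample size and $C$ the regularization parameter. For losses that depend on $k$ scores per instance, the optimal width is $nC\,(k/(k+1))^N/\sqrt{\min\{k,N\}}$ up to absolute constants. We also show that deterministically finding good models takes exponentially more evaluations than checking them. Finally, we give a selection rule that reaches width $\tilde O(nC/N)$ for the SVM from subgradients alone.

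## 1 Introduction

Most of the models trained during model selection are discarded as soon as their validation errors are known. Suzuki, Ogawa, Shinmura and Takeuchi [1] showed that much of this training can be skipped. One gradient at a *suboptimal model* yields a ball containing the optimal solution, and the ball yields bounds on every validation score. Later studies developed this observation into certified methods for tuning the regularization parameter [2, 3]. Suzuki et al. also proved that a second suboptimal model can halve the volume of the ball, and they left the choice of good suboptimal models as an open problem.

In this paper we ask how far their framework can go with many suboptimal models. Volume does not settle the question, since a set can lose half its volume and keep its diameter. We find the smallest diameter that $N$ models can guarantee, up to absolute constants and with no restriction on the dimension.

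The question matters most for non-differentiable losses such as the hinge loss. With a differentiable loss, a single ball shrinks to a point as the suboptimal model approaches the optimum. With the hinge loss, the gradient can jump at the optimum, so several models must be combined even when all of them are nearly optimal.

Our approach is to view the problem as approximating one point of the subdifferential by a convex combination of $N$ extreme points. For a general convex set, the error is of order $N^{-1/2}$ by Maurey's argument [4], and this is sharp [5]. The subdifferential of an SVM is a zonotope; see [6] for an earlier use of zonotopes in SVM training. Artstein-Avidan, Falah and Slomka [7] showed that a zonotope is covered by its half-size copies at the vertices, which gives an exponential form of Maurey's lemma. Our upper bound is a short extension of their result to sums of $k$-dimensional sets. The main new step is a matching lower bound, valid for all choices of points and weights.

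The cost of *finding* the models is related to the complexity of SVM training. Cutting-plane methods use only values and subgradients of the total loss, and locate the optimum within a distance of order $N^{-1/2}$ [8, 9]. This is optimal for general convex losses [10]. As far as we know, the faster dimension-free rates for SVMs all use further access to the data, through smoothing [11] or matrix–vector products [12, 13]. We obtain the rate $\tilde O(1/N)$ without such access. Our rule makes deep cuts at a variant of the Steiner point, an idea from convex body chasing [14] that was applied to optimization in [15]. It learns the relevant geometry from the gradients, in a similar spirit to the model updates in [13].

Our main contribution is thus a sharp limit for the framework of [1], which also applies to every bound that uses only convexity, loss values and the same subgradients. For the cost of finding the models we prove polynomial upper and lower bounds, whose exponents do not match. We have not optimized the constants.

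## 2 Problem Setup and Basic Idea

**Notations.** We write $[n]:=\{1,\dots,n\}$ and $(x)_+:=\max\{x,0\}$. The norm is Euclidean, $\mathbf 1$ is the all-ones vector, $I(\cdot)$ is the indicator function, and $\Pi_{\mathcal K}$ is the projection onto a closed convex set $\mathcal K$.

**Problem setup.** We consider

$$
w^*:=\arg\min_{w\in\mathbb R^d}\ \tfrac12\|w\|^2+L(w),\qquad L(w):=C\sum_{i\in[n]}\ell_i(w),\qquad \kappa:=nC .
$$

The problem has *rank $k$* if each $\ell_i$ is convex, 1-Lipschitz, and depends on $w$ through at most $k$ linear scores. Any convex 1-Lipschitz loss $\ell(y_i,\phi_i^\top w)$ with $\|\phi_i\|\le1$ gives rank 1. In particular, an *SVM* has $\ell_i(w)=(1-z_i^\top w)_+$, with signed inputs $z_i:=y_i\phi_i$ of norm at most 1. Multi-class hinge losses with $k+1$ classes give rank $k$ after rescaling. Kernel models are covered by working in the span of the data.

An *evaluation* of a suboptimal model $v_t$ returns $L(v_t)$ and an extreme point $g_t$ of $\partial L(v_t)$. This is the gradient wherever one exists. The usual SVM subgradient

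$$
g_t=-C\sum_{i:\ z_i^\top v_t<1}z_i \tag{1}
$$

is always an extreme point. Some such convention is necessary. If any subgradient could be supplied, the pair $(w^*,-w^*)$ would be an exact certificate, but justifying it requires a dual solution in addition to the model.

Theorem 1 of [1] says that $w^*$ lies in the ball $\{q_t\le0\}$, where

$$
q_t(w):=(w+g_t)^\top(w-v_t). \tag{2}
$$

This holds for every convex $L$, because $-w^*\in\partial L(w^*)$ and $\partial L$ is monotone. After $N$ evaluations we therefore know that

$$
w^*\in\mathcal S_N:=\{w\mid q_t(w)\le0\ \text{ for all } t\in[N]\}.
$$

A score $\theta^\top w^*$ is bounded by the minimum and the maximum of $\theta^\top w$ over $\mathcal S_N$. The largest width of this interval over unit vectors $\theta$ is $\operatorname{diam}\mathcal S_N$. The lower bound on the validation error counts the instances misclassified throughout $\mathcal S_N$. The upper bound counts all instances except those classified correctly throughout $\mathcal S_N$. For a given problem, let

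$$
D_N:=\inf\ \operatorname{diam}\mathcal S_N ,
$$

where the infimum is over all choices of $N$ evaluations.

**Basic idea.** Models close to $w^*$ reveal extreme points of $Z:=\partial L(w^*)$. Averaging their inequalities with weights $p_t$ gives a ball of diameter about $\|w^*+\sum_tp_tg_t\|$. We must therefore approximate $-w^*\in Z$ by few extreme points.

For the upper bound, we show that some extreme point can always take a fraction $1/(k+1)$ of the remaining weight. For the lower bound, we force one list of weights to serve many independent blocks. A block whose $k$ coordinates should all equal $s$ needs total weight about $ks$, made up of weights not much larger than $s$. If there are blocks at all scales, each weight is at most about $1/k$ times the sum of the smaller ones. The partial sums can then grow only by a factor of about $1+1/k$ per model.

## 3 Bounds by Multiple Suboptimal Models

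This section states the main results. Theorem 1 gives the optimal width for every rank, and Theorem 2 turns it into a count of models for SVM validation. Define

$$
\rho:=\frac{k}{k+1},\qquad E_k(N):=\frac{\rho^N}{\sqrt{\min\{k,N\}}}.
$$

**Theorem 1.** *Let $k,N\ge1$ and $\kappa>0$.*

*(i) Every problem of rank $k$ satisfies $D_N\le3\kappa E_k(N)$.*

*(ii) Some problem of rank $k$ satisfies $D_N\ge2^{-24}\kappa E_k(N)$. Moreover, for any $N$ evaluations of this problem, there is a convex function $\hat L$ with $\hat L(v_t)=L(v_t)$ and $g_t\in\partial\hat L(v_t)$ for all $t$, such that the minimizer of $\frac12\|w\|^2+\hat L(w)$ is at distance at least $2^{-24}\kappa E_k(N)$ from $w^*$.*

All theorems are proved in Appendix A.

Theorem 1 identifies two regimes. For $N\le k$, the width is of order $\kappa/\sqrt N$, as for an arbitrary convex loss. Beyond that, it decays geometrically with ratio exactly $k/(k+1)$. The models in part (i) are constructed from $w^*$, so this part describes what ideal side information can achieve. Part (ii) holds even for models chosen with full knowledge of the data. It also shows that replacing the balls by any other consequence of convexity cannot improve the order.

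We say that a validation set has *margin* $\gamma$ if all its inputs satisfy $\|\phi'\|\le1$ and $|\phi'^\top w^*|\ge\gamma$.

**Theorem 2.** *Let $\kappa\ge18$, $0<\gamma\le1/4$ and $N\ge1$.*

*(i) If $N\ge\log_2(\kappa/\gamma)+2$, every SVM has $N$ suboptimal models whose lower and upper validation error bounds coincide on every validation set with margin $\gamma$.*

*(ii) Some SVM satisfies $D_N\ge\min\{2,\ 2^{-26-N}\kappa\}$. If $N\le\log_2(\kappa/\gamma)-29$, this SVM has a fixed validation set with margin $\gamma$ on which no $N$ suboptimal models make the two bounds coincide.*

In the worst case, each additional bit of precision thus costs one model, up to an additive constant in the total.

## 4 Applications

We now consider the size of cutting-plane approximations, and then the problem of choosing the models when $w^*$ is unknown.

### 4.1 Size of cutting-plane approximations

A cutting-plane method replaces $L$ by $\max_t\{L(v_t)+g_t^\top(w-v_t)\}$. Call the resulting decrease in the optimal objective value the *gap*. The standard guarantee for $N$ planes is a gap of order $1/N$ [9].

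**Corollary 3.** *Over problems of rank $k$, the worst-case gap of the best $N$ planes is $\Theta(\kappa^2E_k(N)^2)$, with absolute constants. For $k=1$ it is $\Theta(\kappa^24^{-N})$.*

*Proof.* Average the planes from the proof of Theorem 1(i) with the weights used there. As the models approach $w^*$, the average tends to $L(w^*)+\bar g^\top(w-w^*)$, whose gap is $\frac12\|w^*+\bar g\|^2\le\frac92\kappa^2E_k(N)^2$. In the proof of Theorem 1(ii), $\hat L$ is itself the cutting-plane approximation, and $\hat L(w^*)=L(w^*)$. Strong convexity gives a gap of at least $\frac12\|\hat w-w^*\|^2$, where $\hat w$ is the optimal solution for $\hat L$. ∎

### 4.2 Finding good suboptimal models

Suppose that a method accesses the training set only through evaluations, and must output a domain that is guaranteed to contain $w^*$. The geometric rate is then out of reach.

**Theorem 4.** *Let $\kappa\ge8$ and $N\ge\kappa^{1/3}$. Consider a deterministic method that makes $N$ evaluations with the rule (1) and is valid for all SVMs in dimension $3N+3$. On some such SVM, its domain has diameter at least $\kappa/(16(N+1)^{3/2})$.*

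For small $\varepsilon$, a certificate of diameter $\varepsilon$ can thus be checked with $\log_2(\kappa/\varepsilon)+O(1)$ evaluations, but may take $\Omega((\kappa/\varepsilon)^{2/3})$ evaluations to find.

It is still possible to improve on the $(\kappa/\varepsilon)^2$ evaluations needed for general convex losses. Suzuki et al. proposed taking the center of the current ball as the next model. Algorithm 1 uses a different center, adapted to the directions in which the gradients have varied. It relies on the fact that every convex combination of the $q_t$ has the form $\|w-m\|^2-R^2$, and so defines a ball containing $\mathcal S_N$.

**Algorithm 1: Selection of suboptimal models**

*Input:* $\kappa$, $k$, $\varepsilon$. *Output:* a ball of diameter at most $\varepsilon$ containing $\mathcal S_N$.

1. Evaluate $v_1:=0$.
2. Find the convex combination $q=\sum_tp_tq_t=\|\cdot-m\|^2-R^2$ with the smallest $R$. If $2R\le\varepsilon$, return $\{q\le0\}$.
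3. Set $\bar g:=\sum_tp_tg_t$, $\mathcal K:=\{q\le0\}$, $A:=2\kappa\sqrt k/R$, $J:=\lceil\log_2(128A)\rceil$, and $H_1,\dots,H_J:=\emptyset$.
4. While $\mathcal K\neq\emptyset$:
   - Set $V_j:=\operatorname{span}(H_1\cup\dots\cup H_j)$ and $\Gamma:=\sum_{j\in[J]}2^{-j}\Pi_{V_j}$.
   - Evaluate the next model $v_t:=\mathbb E\,\Pi_{\mathcal K}(m+R\xi)$, where $\xi\sim\mathcal N(0,\Gamma)$.
   - Replace $\mathcal K$ by $\mathcal K\cap\{q_t\le-R^2/4\}$.
   - Set $h:=(g_t-\bar g)/(2\kappa\sqrt k)$. If $\operatorname{dist}(h,V_j)^2>2^{-j}$ for some $j$, add $h$ to $H_j$ for the smallest such $j$.
5. Go to step 2.

**Theorem 5.** *On every problem of rank $k$, Algorithm 1 stops after $O(X\log^2X)$ evaluations, where $X:=2+\kappa\sqrt k/\varepsilon$.*

The algorithm is deterministic, accepts arbitrary subgradients, and never uses loss values. Theorem 5 counts evaluations only, and does not include the cost of the Gaussian integral in step 4.

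## 5 Conclusions

We determined the best worst-case width of validation bounds built from $N$ suboptimal models. For the SVM it is of order $\kappa2^{-N}$ once $N\ge\log_2\kappa$, and for rank $k$ it is of order $\kappa E_k(N)$. When the models for an SVM must be found by deterministic queries, the width lies between $\Omega(\kappa N^{-3/2})$ and $\tilde O(\kappa/N)$ for large $N$. Determining the exact exponent in that setting remains open.

## Appendix A: Proofs

We begin with classical facts due to Minkowski and Straszewicz (see [16]).

**Proposition 6.** *Let $Z\subset\mathbb R^d$ be nonempty, compact and convex. Then $Z$ is the convex hull of its extreme points, and every extreme point is a limit of exposed points. If $\dim Z\le k$, its centroid $c$ satisfies $c-Z\subseteq k(Z-c)$.*

The case $k=1$ of the next lemma is due to [7].

**Lemma 7.** *Let $Z=Z_1+\dots+Z_n$, where each $Z_i$ is a nonempty compact convex set of dimension at most $k$. For every $z\in Z$ there is an extreme point $g$ of $Z$ with $z\in(1-\rho)g+\rho Z$.*

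*Proof.* Let $c$ be the sum of the centroids of the $Z_i$. Adding the inclusions of Proposition 6 gives $c+(c-g)/k\in Z$ for every $g\in Z$. Equivalently, $c\in(1-\rho)g+\rho Z$ for every $g\in Z$.

We use induction on $\dim Z$, the case of dimension zero being trivial. The point $z$ lies on a segment from $c$ to a relative boundary point $z'$. This point belongs to a proper exposed face $F$, which is a sum of faces of the $Z_i$. By induction, $z'\in(1-\rho)g+\rho F$ for an extreme point $g$ of $F$, and $g$ is also extreme in $Z$. The convex set $(1-\rho)g+\rho Z$ contains $c$ and $z'$, hence $z$. ∎

**Proof of Theorem 1(i).** The set $Z:=\partial L(w^*)=\sum_iC\,\partial\ell_i(w^*)$ satisfies the hypothesis of Lemma 7. It contains $-w^*$, and its elements have norm at most $\kappa$. Put $N_0:=\min\{k,N\}$. Applying the lemma $N-N_0$ times gives

$$
-w^*=\sum_{t=1}^{N-N_0}(1-\rho)\rho^{t-1}g_t+\rho^{N-N_0}z'
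$$

with extreme points $g_t$ and $z'\in Z$.

Write $z'$ as the mean of a random extreme point. The average of $N_0$ independent copies has mean squared error at most $\kappa^2/N_0$, so some realization has error at most $\kappa/\sqrt{N_0}$. Since $\rho^{-N_0}\le(1+1/k)^k<3$, we obtain a convex combination $\bar g=\sum_{t\in[N]}p_tg_t$ of extreme points with

$$
\|w^*+\bar g\|<3\kappa E_k(N).
$$

By Proposition 6, we may assume that each $g_t$ is the unique maximizer of some linear function $u_t^\top g$ over $Z$.

Let $v_t^\delta:=w^*+\delta u_t$, and take any $g_t^\delta\in\partial L(v_t^\delta)$. As $\delta\downarrow0$, every limit point $g'$ of $g_t^\delta$ lies in $Z$ and satisfies $u_t^\top(g'-g_t)\ge0$ by monotonicity. Thus $g_t^\delta\to g_t$. The average of the quadratics (2), with weights $p_t$, converges coefficientwise to $(w+\bar g)^\top(w-w^*)$. Its ball contains $\mathcal S_N$ and has diameter tending to $\|w^*+\bar g\|$. ∎

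For the lower bounds, set

$$
B:=\lceil32\rho^{-N/4}\rceil\le33\rho^{-N/4},\qquad \sigma:=\frac1{kB^4},\qquad s_b:=\sigma b^4 .
$$

Let $\mathcal A\subset\mathbb R^k$ consist of $0$ and the $k$ coordinate vectors. The next lemma is an approximate, $k$-dimensional form of the gap argument for complete sequences [17].

**Lemma 8.** *Let $p_1,\dots,p_N\ge0$. For each $b\in[B]$, let $x_b=\sum_tp_ta_{tb}$ with arbitrary $a_{tb}\in\mathcal A$. Then $\|x_b-s_b\mathbf 1\|>\sigma\sqrt k\,b^2$ for some $b\in[B]$.*

*Proof.* Suppose not, and let $T(y):=\sum_{t:\,p_t<y}p_t$. The coordinates of $x_b$ that are below $s_{b+1}$ are sums of disjoint sets of weights, each weight being below $s_{b+1}$. Since $b(s_{b+1}-s_b)\ge s_b$, every $x\ge0$ satisfies

$$
x\,I(x<s_{b+1})\ge s_b-b|x-s_b| .
$$

Summing over the coordinates of $x_b$ and using the Cauchy–Schwarz inequality gives

$$
T(s_{b+1})\ge k\sigma(b^4-b^3)\ge k\sigma(b-1)^4\qquad(b\in[B]). \tag{3}
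$$

Order the weights below $s_{B+1}$ as $p_1\le\dots\le p_{N'}$, and define $y_t\ge0$ by $k\sigma y_t^4=p_1+\dots+p_t$. We claim that $p_t\le\sigma(y_{t-1}+3)^4$. This is clear if $p_t<s_2$. Otherwise, $s_{b+1}\le p_t<s_{b+2}$ for some $b\in[B-1]$. Then (3) gives $y_{t-1}\ge b-1$, and the claim follows.

Consequently $y_t\le Y_t$, where

$$
Y_0:=10,\qquad Y_t^4:=Y_{t-1}^4+(Y_{t-1}+3)^4/k .
$$

The function $Q\mapsto(Q^{1/4}+20)^4$ is concave, with derivative $(Y+20)^3/Y^3$ at $Q=Y^4$. Also, $(Y+3)^4\le Y^3(Y+20)$ for $Y\ge10$. Hence

$$
(Y_t+20)^4\le(1+1/k)(Y_{t-1}+20)^4 ,
$$

so $y_{N'}\le30\rho^{-N/4}$. But (3) with $b=B$ gives $y_{N'}\ge B-1\ge31\rho^{-N/4}$, a contradiction. ∎

Both constructions below use $n_b:=\lceil B^2/b^2\rceil$ copies of an instance of type $b$. Their total is $n_0:=\sum_{b\in[B]}n_b\le2B^2$, so

$$
\mu_b:=n_b/n_0\ge1/(2b^2). \tag{4}
$$

**Proof of Theorem 1(ii).** First let $N\ge k$. Split $w$ into $B$ blocks $w_b\in\mathbb R^k$, and give an instance of type $b$ the loss $\frac12\max_{a\in\mathcal A}(a-s_b\mathbf 1)^\top w_b$. Since $s_b\mathbf 1\in\operatorname{conv}\mathcal A$, this loss is nonnegative and 1-Lipschitz. With $C=\kappa/n_0$ we have

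$$
L(w)=\frac\kappa2\sum_{b\in[B]}\mu_b\max_{a\in\mathcal A}(a-s_b\mathbf 1)^\top w_b,\qquad w^*=0 .
$$

Take any $N$ evaluations. Block $b$ of $g_t$ is $\frac\kappa2\mu_b(a_{tb}-s_b\mathbf 1)$ for some $a_{tb}\in\mathcal A$. Moreover, $g_t^\top w\le L(w)$ for all $w$, with equality at $v_t$. Therefore $\hat L(w):=\max_tg_t^\top w$ agrees with all the evaluations. By (2), its optimal solution $\hat w$ lies in $\mathcal S_N$.

Optimality gives $-\hat w=\sum_tp_tg_t$ for some probability vector $p$. Lemma 8 and (4) yield

$$
\|\hat w-w^*\|>\frac{\kappa}{4B^4\sqrt k}\ge\frac{\kappa\rho^N}{4\cdot33^4\sqrt k}\ge3\cdot2^{-24}\kappa E_k(N).
$$

If $N<k$, use the construction of rank $N$, and note that $E_N(N)\ge1/(3\sqrt N)\ge E_k(N)/3$. ∎

**Proof of Theorem 2.** For (i), Theorem 1 gives $D_N\le3\gamma/4$, so some choice of models has $\operatorname{diam}\mathcal S_N<\gamma$. Every validation score then has constant sign on $\mathcal S_N$.

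For (ii), take $k=1$, $\lambda:=\kappa/9\ge2$, and an orthonormal basis $e',e_0,e_1,\dots,e_B$. The signed inputs are $n_b$ copies of $z_b:=(e_0+e_b)/2$ for each $b\in[B]$, then $n_0$ copies of $e'$, and $7n_0$ copies of

$$
z_*:=\frac17\Big(\frac2\lambda e_0-\sum_b\mu_bs_bz_b\Big).
$$

Note that $\|z_*\|\le(1+2^{-1/2})/7<1/4$. With $C=\lambda/n_0$, we have $L=L_0+L_1$, where

$$
L_0(w)=\lambda\sum_b\mu_b(1-z_b^\top w)_+,\qquad L_1(w)=7\lambda(1-z_*^\top w)_++\lambda(1-e'^\top w)_+ .
$$

The optimum is $w^*=2e_0+e'$. Indeed, $z_b^\top w^*=e'^\top w^*=1$ and $z_*^\top w^*<1$, and the optimality condition holds with hinge multipliers $s_b$, $1/\lambda$ and $1$, respectively.

An extreme point of a Minkowski sum is a sum of extreme points. Thus every evaluation has $g_t\in g_t^0+\partial L_1(v_t)$, where

$$
g_t^0=-\lambda\sum_b\mu_ba_{tb}z_b\in\partial L_0(v_t),\qquad a_{tb}\in\{0,1\}.
$$

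We have $(g_t^0)^\top(w-w^*)\le L_0(w)$, with equality at $v_t$. Hence

$$
\hat L(w):=\max_t\,(g_t^0)^\top(w-w^*)+L_1(w)
$$

agrees with the evaluations, and its optimal solution $\hat w=w^*+u$ lies in $\mathcal S_N$. The coordinate along $e'$ is decoupled from the others, so $u\perp e'$.

If $\|u\|\le2$, then $z_*^\top\hat w=z_*^\top(2e_0+u)<1$. Subtracting the optimality conditions for $\hat w$ and $w^*$ gives

$$
u=\lambda\sum_b\mu_b(x_b-s_b)z_b,\qquad x_b=\sum_tp_ta_{tb},
$$

for some probability vector $p$. By Lemma 8 and (4), some $b\in[B]$ satisfies $|e_b^\top u|>\lambda/(4B^4)>2^{-26-N}\kappa$. In all cases, therefore,

$$
\|u\|>\min\{2,\ 2^{-26-N}\kappa\}.
$$

This proves the bound on $D_N$. When $N\le\log_2(\kappa/\gamma)-29$, it gives $\|u\|>8\gamma$.

Let $\theta$ range over a finite $1/2$-net of the unit sphere of $e'^\perp$. Give label $+1$ to each validation input

$$
\phi'_\theta:=\tfrac14\big(\theta-2(\theta^\top e_0)e'\big)+\gamma e' .
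$$

These inputs do not depend on the evaluations. Each has norm at most $\sqrt5/4+\gamma<1$ and score $\gamma$ under $w^*$, so the true validation error is zero. Some $\theta$ in the net satisfies $\theta^\top u\le-\|u\|/2$. Its score under $\hat w$ is $\gamma+\theta^\top u/4<0$, so the upper bound on the error is positive. ∎

**Proof of Theorem 4.** We realize a standard chain construction [10, 18] as an SVM. Let $M:=2N+2$, $n:=4M$ and $C:=\kappa/n$. For orthonormal vectors $e_0,\dots,e_M$, take the signed inputs

$$
z_j^\pm:=\tfrac12\big(e_0\pm(e_j-e_{j+1})\big)\qquad(j\in[M-1]),
$$

together with $2M+2$ copies of the vector $z_*$ defined by

$$
C(2M+2)z_*=\big(2-\tfrac12C(M-1)\big)e_0+\tfrac12Ce_1 .
$$

The right side has norm at most $2+\kappa/8\le\kappa/2\le C(2M+2)$, so $\|z_*\|\le1$.

The optimum is $w^*=2e_0+\frac{C}{2M}\sum_{j\in[M]}e_j$. To check this, note first that $z_j^{\pm\top}w^*=1$. Since $\kappa\le N^3$, we also have

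$$
C(2M+2)z_*^\top w^*=4-C(M-1)+\frac{C^2}{4M}\le4,
$$

so $z_*^\top w^*\le1$. The optimality condition now holds with multipliers $j/(2M)$ for $z_j^+$, $1-j/(2M)$ for $z_j^-$, and $1$ for $z_*$.

Fix $e_0$ and $e_1$ in advance. On receiving $v_t$, choose $e_{t+1}$ orthogonal to $e_0,\dots,e_t$ and $v_1,\dots,v_t$, and require the same of all later vectors. Dimension $3N+3$ suffices for this. For $j>t$, the inputs $z_j^\pm$ have equal scores at $v_t$, so their terms $\pm(e_j-e_{j+1})$ cancel in (1). The answer thus depends only on $e_0,\dots,e_{t+1}$.

Negating $e_{N+2},\dots,e_M$ therefore changes none of the $N$ answers. It moves $w^*$ by $C\sqrt{N+1}/M=\kappa/(16(N+1)^{3/2})$, and the output domain must contain both optima. ∎

**Proof of Theorem 5.** Call one execution of steps 3 and 4 a *phase*. When $\mathcal K$ becomes empty, we have $\max_tq_t>-R^2/4$ everywhere. At the minimizer of this maximum, some convex combination of the active quadratics has zero gradient. That combination has minimum above $-R^2/4$, so its radius is below $R/2$.

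Thus $A$ at least doubles between phases. Also $4\le A\le4\kappa\sqrt k/\varepsilon$, since the first radius is at most $\kappa/2$. It suffices to show that a phase takes $O(A\log^2A)$ evaluations.

*The subspaces.* The subgradients of $\ell_i$ lie in the unit ball of a subspace $U_i$ of dimension at most $k$. The matrix $\Sigma:=\frac1{nk}\sum_i\Pi_{U_i}$ has trace at most 1. By the Cauchy–Schwarz inequality, every subgradient $g$ of $L$ satisfies $(g^\top e)^2\le\kappa^2k\,e^\top\Sigma e$ for all $e$. Every vector $h$ in the algorithm therefore satisfies

$$
(h^\top e)^2\le e^\top\Sigma e\quad\text{for all }e ,
$$

and in particular $\|h\|\le1$.

Apply Gram–Schmidt to $H_j$ in order of insertion. Each resulting unit vector $e$ has $e^\top\Sigma e>2^{-j}$, so $|H_j|<2^j$. Hence there are fewer than $2^{J+1}\le512A$ insertions, and $\operatorname{tr}\Gamma\le2J$ throughout the phase.

*The potential.* For nonempty $\mathcal K$, let $\widetilde{\mathcal K}:=(\mathcal K-m)/R$, a subset of the unit ball. Define

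$$
F_{\mathcal K}(\xi):=\max_{x\in\widetilde{\mathcal K}}\big(\xi^\top x-\tfrac12\|x\|^2\big),\qquad \Phi:=\mathbb E\,F_{\mathcal K}(\xi),\quad\xi\sim\mathcal N(0,\Gamma).
$$

The gradient $\nabla F_{\mathcal K}=\Pi_{\widetilde{\mathcal K}}$ is 1-Lipschitz. An insertion increases $\Gamma$ in the positive semidefinite order, so it raises $\Phi$ by at most half the increase in $\operatorname{tr}\Gamma$. Initially $\Phi=0$, and always $\Phi\ge-1/2$. The decreases of $\Phi$ caused by cuts therefore sum to at most $J+1/2$.

*One ordinary step.* Call a step *ordinary* if it makes no insertion and leaves a nonempty set $\mathcal K'$. Write $v$ for its model, $g$ for its subgradient, and put

$$
v':=\mathbb E\,\Pi_{\mathcal K'}(m+R\xi)\in\mathcal K',\qquad G:=F_{\mathcal K}-F_{\mathcal K'},\qquad\Delta:=\mathbb E\,G(\xi).
$$

Then $(v-v')/R=\mathbb E\nabla G$. Strong concavity of the function being maximized gives $G\ge\frac12\|\nabla G\|^2$, so $\|\mathbb E\nabla G\|^2\le2\Delta$. Also $G(\xi)\le2\|\xi\|+\frac12$, so $(\mathbb E\,G^2)^{1/2}\le3\sqrt{2J}$.

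Let $V_0:=\{0\}$. The component of $h$ in $V_j\cap V_{j-1}^\perp$ has squared norm at most $2^{1-j}$, and $\Gamma$ acts on that subspace as a scalar that is at least $2^{-j}$. Hence

$$
h=\Gamma^{1/2}a+h',\qquad\|a\|^2\le2J,\qquad\|h'\|^2\le2^{-J}.
$$

Write $\xi=\Gamma^{1/2}\zeta$ with $\zeta$ standard Gaussian, and $a^\top\zeta=\|a\|Y$ with $Y$ standard normal. We have $\mathbb E(Y-2\sqrt J)_+^2\le e^{-2J}$. Gaussian integration by parts, $G\ge0$ and the Cauchy–Schwarz inequality give

$$
(\Gamma^{1/2}a)^\top\mathbb E\nabla G=\|a\|\,\mathbb E[YG]\le\sqrt{2J}\big(2\sqrt J\,\Delta+3\sqrt{2J}\,e^{-J}\big)\le3J\Delta+\frac1{16A}.
$$

The last inequality uses $Je^{-J}\le2^{-J}\le1/(128A)$, which holds because $J\ge9$. For the remainder, the inequality $x\le\frac1{16}+4x^2$ gives

$$
A\,h'^\top\mathbb E\nabla G\le\tfrac1{16}+8A^22^{-J}\Delta\le\tfrac1{16}+A\Delta .
$$

Combining the two estimates,

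$$
A\,h^\top(v-v')/R\le\tfrac18+4AJ\Delta. \tag{5}
$$

*Counting the steps.* Monotonicity of $\partial L$ gives

$$
q(-\bar g)=-\tfrac12\sum_{s,t}p_sp_t(g_s-g_t)^\top(v_s-v_t)\le0 .
$$

Thus $\psi(w):=\|w+\bar g\|^2/(2R^2)$ takes values in $[0,2]$ on the initial ball of the phase.

In an ordinary step, $v'\in\mathcal K'$ implies $(v'+g)^\top(v'-v)\le-R^2/4$. Substitute $g=\bar g+ARh$, and use $(v'+\bar g)^\top(v'-v)\ge R^2(\psi(v')-\psi(v))$. Together with (5), this yields

$$
\tfrac18\le4AJ\Delta+\psi(v)-\psi(v').
$$

After an ordinary step the next model is $v'$, so the $\psi$ terms telescope along each run of ordinary steps. There are at most $512A+1$ runs. The number of ordinary steps is therefore at most

$$
32AJ\big(J+\tfrac12\big)+16(512A+1)=O(A\log^2A).
$$

Adding the insertions and the final step of the phase completes the proof. ∎
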